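# Near-Tight Minimax Rates for Every Sampling Schedule in High-Dimensional Non-Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate and stochastic subgradient methods often draw blocks of features or examples from probabilities that change over time. The usual guarantee for such a schedule describes one algorithm, and it is infinite as soon as one probability vanishes. We characterize the smallest worst-case error that any algorithm can reach under a given schedule. We consider Euclidean convex problems with known block Lipschitz constants and distance bound, blocks of arbitrarily large dimension, and $T$ independent draws from probabilities fixed in advance. For coordinate sampling, the error is given by the minimum energy of an explicit kernel. The formula is exact for every deterministic order, and tight up to $O(\sqrt{\log T})$ for every schedule. For example sampling, the error is given by a different convex program, up to a constant for orders and up to $O(\log T)$ in general. In each setting, a single algorithm that knows neither the horizon nor the future of the schedule attains our upper bound up to a constant. The two formulas can differ polynomially.

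## 1. Introduction

Large optimization problems are usually accessed one block at a time, and the frequency with which a block is seen often changes during a run. As a concrete case, consider minimizing $f_1+f_2$, where the two terms are losses on two data sources. An adaptive sampler may favor one source for a while and then the other, or a source may be unavailable for long stretches. We ask how much accuracy a given sequence of sampling probabilities permits.

Namkoong et al. (2017, Propositions 1 and 6) analyze non-smooth coordinate descent and stochastic mirror descent when step $t$ draws one of $b$ blocks from a distribution $p^t$. In Euclidean geometry, with block Lipschitz constants $L_j$ and distance bound $R$, both guarantees have worst-case order

$$\frac RT\bigg(\sum_{t=1}^T\sum_{j=1}^b\frac{L_j^2}{p_j^t}\bigg)^{1/2}.\tag{1}$$

They choose $p^t$ by running a bandit algorithm on the data-dependent form of (1). Other work develops further algorithms for the same criterion (Salehi et al., 2017; Borsos et al., 2018; El Hanchi and Stephens, 2020). However, (1) measures the variance of one estimator. It forces every probability to stay positive, it ignores the ordering of the $p^t$, and it treats coordinates and examples alike. We show that the minimax error has none of these properties, and we identify the criteria that replace (1).

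For coordinates, the criterion is the minimum of a quadratic form that records how long each block goes unseen (Theorem 2). It is attained by evaluating block gradients at randomly chosen past iterates. An online version of this method does not need to know the probabilities at all (Theorem 3). For examples, the criterion is a convex program that trades variance against the amount by which each block falls behind (Theorem 7). Although the program depends on the whole schedule, a forward recursion solves it within a constant factor at all horizons simultaneously (Proposition 6).

Earlier work on non-smooth problems mostly treats particular methods under particular sampling rules. Examples are stationary coordinate sampling (Dang and Lan, 2015), cyclic orders (Nedić and Bertsekas, 2001) and shuffling (Koren et al., 2022; Liu and Zhou, 2025). Woodworth and Srebro (2016) give tight finite-sum bounds when the algorithm selects the indices and has a proximal oracle. The closest work in spirit is that of Tyurin (2024), who obtains tight bounds for smooth non-convex parallel optimization under arbitrary worker speeds, also by a forward recursion. We know of no published matching bounds for non-smooth convex problems under general time-varying probabilities.

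We use several known ideas. Sampling a random time within a phase is a standard device for bandit problems (Awerbuch and Kleinberg, 2008). Our comparison between a recursion and an energy resembles the capacity estimate of Benjamini et al. (1995). The finite-sum algorithm combines dual averaging (Nesterov, 2009), primal-dual coupling (Chambolle and Pock, 2011) and AdaGrad-style scaling (Duchi et al., 2011). The lower bounds use maxima of hidden linear functions (Nemirovski and Yudin, 1983), random embeddings, and the placement of hard terms in unqueried components (Woodworth and Srebro, 2016).

Section 2 treats coordinates and Section 3 treats examples. Section 4 evaluates both criteria on concrete schedules. Proofs are in Appendix A.

## 2. Sampling schedules for coordinate descent

We first consider the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\ f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_b,$$

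where $f$ is convex and each $\mathcal X_j$ is the ball of radius $R$ about the origin in $\mathbb R^D$.

**Notation and protocol.** Norms are Euclidean unless marked otherwise, $\Pi$ denotes projection, and $\Delta_n$ is the probability simplex in $\mathbb R^n$. We write $x_{[j]}$ for block $j$ of $x$, and we fix a selection $f'(x)\in\partial f(x)$. The constants $R,L_1,\dots,L_b>0$ are known.

A *schedule* is a sequence $p=(p^1,\dots,p^T)$ in $\Delta_b$, with zero entries allowed. It generates independent indices $J_t\sim p^t$. An *order* is a schedule of point masses, which we identify with its index sequence $J$.

The objective is fixed before the indices are drawn. At step $t$ the algorithm sees $J_t$, picks any $x\in\mathcal X$, and receives $f(x)$ and $f'(x)_{[J_t]}$. After $T$ steps it outputs $\widehat x\in\mathcal X$, with error $S(f,\widehat x)=\mathbb E f(\widehat x)-\min_{\mathcal X}f$.

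**Assumption 1.** *We have $\|f'(x)_{[j]}\|\le L_j$ for all $x\in\mathcal X$ and all $j$, and some minimizer $x^\star$ satisfies $\|x^\star\|\le R$.*

The minimax error of a schedule is

$$\mathcal E_{\rm cd}(p)=\sup_D\ \inf_{\text{algorithms}}\ \sup_f\ S(f,\widehat x),$$

where algorithms may be randomized and may depend on $p$. All our lower bounds hold even if the algorithm is told $J_1,\dots,J_T$ in advance. They require large $D$, so they do not cover blocks that are single coordinates.

### 2.1. Coordinate descent with look-back

Cut $\{1,\dots,T+1\}$ immediately after each time at which $j$ is drawn, and call the resulting intervals the *gaps* of block $j$. A coordinate method holds block $j$ fixed during each gap. One query at a random iterate of the gap therefore gives an unbiased estimate of the total gradient that the block has missed.

> **Algorithm 1** Coordinate Descent with Look-Back
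>
> **Input:** stepsize $\eta$, weights $a_1,\dots,a_{T+1}\ge0$ with sum $\tau>0$. Set $x^1=0$.
>
> **for** $t=1,\dots,T$
> 1. Let $j=J_t$, let $I$ be the gap of $j$ that ends at $t$, and let $h=\sum_{s\in I}a_s$. Set $x^{t+1}=x^t$.
> 2. If $h>0$, draw $s\in I$ with probability $a_s/h$ and set $x^{t+1}_{[j]}=\Pi_{\mathcal X_j}\big(x^t_{[j]}-\eta h f'(x^s)_{[j]}\big)$.
>
> **return** $\bar x=\tau^{-1}\sum_t a_tx^t$

Define a symmetric kernel and its minimum energy by

$$K_p(s,t)=\sum_{j=1}^bL_j^2\prod_{r=s}^{t-1}(1-p^r_j)\quad(1\le s\le t\le T+1),\qquad \mathcal W(p)^2=\min_{a\in\Delta_{T+1}}a^\top K_p\,a.\tag{2}$$

The product is the probability that $s$ and $t$ lie in the same gap of $j$. Hence $K_p=\mathbb E K_J$, and

$$a^\top K_J\,a=\sum_jL_j^2\sum_{\text{gaps }I\text{ of }j}\Big(\sum_{s\in I}a_s\Big)^2.\tag{3}$$

**Proposition 1.** *Under Assumption 1, for every schedule and deterministic weights, Algorithm 1 satisfies*

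$$\tau\,S(f,\bar x)\le\frac{R^2}{2\eta}+\frac\eta2\,a^\top K_p\,a.$$

### 2.2. The minimax error

For an order, Proposition 1 with the best weights and stepsize cannot be improved, even by a constant factor.

**Theorem 2.** *Under Assumption 1, every order $J$ satisfies*

$$\mathcal E_{\rm cd}(J)=R\,\mathcal W(J),$$

*and every schedule $p$ satisfies*

$$\frac{R\,\mathcal W(p)}{\sqrt{20(\log_2T+7)}}\le\mathcal E_{\rm cd}(p)\le R\,\mathcal W(p).$$

See Section A.3 for the proof. For $b=1$ the formula gives $L_1R/\sqrt{T+1}$, the known exact value for a full subgradient oracle (Drori and Teboulle, 2016).

### 2.3. Optimal weights online

The minimizer in (2) depends on the whole schedule. To choose weights online, we require

$$\sum_{s\le t}K_J(s,t)\,a_s=1\qquad\text{for every }t.\tag{4}$$

The left side is $\sum_jL_j^2h_j(t)$, where $h_j(t)$ is the weight accumulated up to time $t$ in the current gap of $j$. Thus (4) is solved by

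$$a_1=\frac1{\|L\|^2},\qquad a_{t+1}=\frac{L_{J_t}^2\,h_{J_t}(t)}{\|L\|^2}\le a_1.$$

This recursion takes constant time per step, although Algorithm 1 must also retain past iterates.

We select the stepsize by doubling. Split the times into consecutive epochs $k=0,1,\dots$, ending epoch $k$ as soon as its weight reaches $2^ka_1$. In epoch $k$, run Algorithm 1 afresh with $\eta_k=R/\sqrt{2^{k+1}a_1}$. Output the average $\widehat x$ of the last epoch completed by time $T+1$.

**Theorem 3.** *Under Assumption 1, this procedure satisfies $S(f,\widehat x)\le5R\,\mathcal W(p)$ for every horizon $T$ and every schedule $p$. It uses neither $T$ nor $p$. In particular, it is within a factor of 5 of the minimax error for every order.*

### 2.4. Randomization is necessary

Algorithm 1 is randomized even when the order is fixed. This cannot be avoided.

**Proposition 4.** *Let $b=2$, and let block 2 occur $n\ge1$ times in an order. For large $D$, every deterministic algorithm has error at least $\frac R8\min\{L_2,L_1/\sqrt n\}$ on some function satisfying Assumption 1.*

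For instance, take $T=n^2$ with $n\ge2$, let $L=(1,n^{-1/2})$, and draw block 2 at every $n$th step. Uniform weights in (3) give $\mathcal W\le\sqrt{3/T}$, whereas deterministic algorithms have error at least $RT^{-1/4}/8$.

## 3. Sampling schedules for stochastic gradient descent

We now consider

$$\underset{x\in\mathcal X}{\text{minimize}}\ f(x)=\sum_{j=1}^bf_j(x),$$

where $\mathcal X$ is the ball of radius $R$ about the origin in $\mathbb R^D$, and $f_j$ is the contribution of the $j$th block of examples. The protocol is unchanged, except that a query at $x$ returns $f_{J_t}(x)$ and a subgradient $f'_{J_t}(x)$. We write $\mathcal E_{\rm sg}(p)$ for the minimax error.

**Assumption 2.** *Each $f_j$ is convex, and $\|f_j'(x)\|\le L_j$ for all $x\in\mathcal X$.*

### 3.1. Variance and lag

Suppose that iterate $t$ has weight $a_t$ in the output, and that step $t$ uses the gradient of $f_j$ with expected weight $m_{tj}$. Importance sampling insists that $m_{tj}=a_t$. We instead let block $j$ accumulate a *lag* $h_{tj}=\sum_{s\le t}(a_s-m_{sj})$, and we charge for it:

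$$\mathcal V(p)^2=\inf_{a,m,\lambda}\bigg\{\sum_{t,j}\frac{L_j^2m_{tj}^2}{p^t_j}+\max_{t\le T}\sum_j\frac{L_j^2h_{tj}^2}{\lambda_j}\bigg\}.\tag{5}$$

Here $a\in\Delta_T$, the vector $\lambda\in\Delta_b$ has positive entries, and $m\ge0$. Where $p_j^t=0$, we require $m_{tj}=0$ and omit the corresponding term. The program is convex. The choice $a_t=m_{tj}=1/T$ recovers (1).

### 3.2. Adaptive weights

We construct a near-optimal point of (5) one step at a time. Start from $h_{0j}=\lambda_{0j}=0$. Given $p^t$, find $a_t\ge0$ (with $a_1>0$) and $q_t\in\Delta_b$ such that, for all $j$,

$$\begin{aligned}m_{tj}&=p_j^tq_{tj}/L_j^2,& h_{tj}&=h_{t-1,j}+a_t-m_{tj},\\ \lambda_{tj}&=\lambda_{t-1,j}+a_tq_{tj},& L_jh_{tj}&=\sqrt{q_{tj}\lambda_{tj}}.\end{aligned}\tag{6}$$

Lemma 2 shows that a solution exists, and any solution may be used. We call $\tau_t=\sum_{s\le t}a_s$ the *clock*. It advances until the lags exhaust their budget. The share $q_{tj}$ of that budget used by block $j$ determines both the weight of its gradient and the growth of its allowance $\lambda_{tj}$.

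Algorithm 2 fills in the missing gradient mass of block $j$ with a vector $y_j^t$ learned from the motion of the iterates.

> **Algorithm 2** Dual Averaging with Lag Correction
>
> **Initialize:** $\mu_{0j}=0$ for all $j$.
>
> **for** $t=1,2,\dots$
> 1. Observe $p^t$, solve (6), and set $\mu_{tj}=\mu_{t-1,j}+Ra_tq_{tj}/(L_j^2\sqrt{\tau_t})$.
> 2. Set $y_j^t=\mu_{tj}^{-1}\sum_{s\le t-2}h_{sj}(x^s-x^{s+1})$.
> 3. Set $x^t=\Pi_{\mathcal X}\Big(-\frac{R}{4\sqrt{\tau_t}}\big(\sum_{s<t}g^s+\sum_jh_{tj}y_j^t\big)\Big)$.
> 4. Draw $J_t\sim p^t$ and set $g^t=q_{tJ_t}L_{J_t}^{-2}f'_{J_t}(x^t)$.
>
> **return** at any time $T$ the point $\bar x=\tau_T^{-1}\sum_{t\le T}a_tx^t$

**Proposition 5.** *Under Assumption 2, for every schedule, Algorithm 2 satisfies $S(f,\bar x)\le4R/\sqrt{\tau_T}$. If each $p^t$ is instead chosen from past observations, then*

$$\mathbb E\big[\tau_T\,(f(\bar x)-\min\nolimits_{\mathcal X}f)\big]\le4R\,\mathbb E\sqrt{\tau_T}.$$

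The second statement allows Algorithm 2 to run with any adaptive sampler, with no lower limit on the probabilities. The guarantee counts oracle calls. A direct implementation also spends $O(bD)$ arithmetic per step, besides solving (6).

### 3.3. The minimax error

Knowing the future of the schedule improves on the recursion by at most a constant.

**Proposition 6.** *For every schedule, $\mathcal V(p)/\sqrt2\le\tau_T^{-1/2}\le25\,\mathcal V(p)$.*

**Theorem 7.** *There is a universal constant $c>0$ such that, under Assumption 2, every schedule satisfies*

$$\frac{c\,R\,\mathcal V(p)}{\log(2T)}\le\mathcal E_{\rm sg}(p)\le100\,R\,\mathcal V(p).$$

*For orders, the lower bound improves to $R\,\mathcal V(p)/4$. Algorithm 2 attains the upper bound at every horizon while seeing $p^t$ only at step $t$.*

See Section A.8 for the proof. The lower bound turns a dual solution of (5) into a sum whose suboptimality moves between the components as the algorithm proceeds. Moving it uses up Lipschitz constant, and leaving it in a sampled component uses up distance to the optimum. These two costs are dual to the two terms of (5). We do not know whether the logarithms in Theorems 2 and 7 are necessary.

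## 4. Examples

### 4.1. Stationary schedules

**Proposition 8.** *Let $\bar p=T^{-1}\sum_tp^t$. Then*

$$\mathcal W(p)^2\ge\sum_j\frac{L_j^2}{1+T\bar p_j},\qquad \mathcal V(p)^2\ge\inf_{M\ge0}\bigg\{\sum_j\frac{L_j^2M_j^2}{T\bar p_j}+\Big(\sum_jL_j|1-M_j|\Big)^2\bigg\},$$

*where $M_j=0$ if $\bar p_j=0$. For a stationary schedule, the first inequality is tight within a factor of 3 and the second is an equality.*

Up to the factors in Theorems 2 and 7, no schedule therefore has smaller minimax error than its own time average. This supports the stationary benchmark of Namkoong et al. (2017).

The randomness of the indices plays different roles in the two settings. For coordinates, a near-optimal method uses only the realized order. For examples, take $b\ge2T$ and $L_j=1/b$. Uniform sampling has $\mathcal V\le T^{-1/2}$, while every order misses at least half of the blocks and has $\mathcal V\ge1/2$. Thus Theorem 7 cannot be obtained by averaging a result about orders.

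### 4.2. Alternating phases

Let $b=2$ and $L_1=L_2=R=1$. Divide the $T$ steps into an even number $N$ of equal phases, which favor the two blocks in turn. In each phase, the block that is not favored has probability $\delta\in[0,1/2]$.

**Proposition 9.** *For this schedule, the following expressions hold up to universal constants.*

| Criterion | Value |
|---|---|
| Importance-sampling bound (1) | $(\delta T)^{-1/2}$ |
| Coordinates, $\mathcal W$ | $(N+\delta T)^{-1/2}$ |
| Examples, $\mathcal V$ | $T^{-1/2}+(N^2+\delta T)^{-1/2}$ |

At $\delta=0$ the bound (1) is infinite. Yet about $\sqrt T$ phases give the rate $T^{-1/2}$ for examples, in line with communication sliding (Lan et al., 2020). Coordinates need a number of phases proportional to $T$ to reach that rate.

## A. Proofs

### A.1. Proof of Proposition 1

Condition on $J$. For a gap $I$ of block $j$, let $x^I$ be the common value of $x^s_{[j]}$ for $s\in I$, and let $h_I=\sum_{s\in I}a_s$. By convexity,

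$$\tau\big(f(\bar x)-f(x^\star)\big)\le\sum_j\sum_I\Big\langle\sum_{s\in I}a_sf'(x^s)_{[j]},\ x^I-x^\star_{[j]}\Big\rangle.$$

For the analysis, also perform an update at the end of the last gap of each block. Let $g_I=h_If'(x^s)_{[j]}$ be the sampled vector (zero if $h_I=0$), and let $x^{I+}$ be the updated block.

All iterates indexed by $I$ are determined before $s$ is drawn. So the term for $I$ has the same expectation as $\langle g_I,x^I-x^\star_{[j]}\rangle$. Since projection is nonexpansive,

$$\langle g_I,x^I-x^\star_{[j]}\rangle\le\frac{\|x^I-x^\star_{[j]}\|^2-\|x^{I+}-x^\star_{[j]}\|^2}{2\eta}+\frac\eta2h_I^2L_j^2.$$

Sum over gaps and blocks, apply (3), and average over $J$. ∎

### A.2. A lemma for lower bounds

The following lemma applies to both models. In the coordinate model, its $n$ variables are divided among the $b$ blocks.

**Lemma 1.** *Consider an instance on $\mathbb R^n$ in which $f$ (for coordinates) or each $f_j$ (for examples) is the maximum of a finite ordered list of affine pieces, beginning with the constant $0$. Suppose that the gradients of the pieces obey the bounds $L_j$, and that every piece is nonpositive at a point $z^\star$ with $\|z^\star\|\le R$.*

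*Suppose also that, with probability at least $\pi$ over $J$, there are sets $\emptyset=\mathcal A_0\subseteq\dots\subseteq\mathcal A_T\subseteq\{1,\dots,n\}$ with the two properties below. Call a piece safe at step $t$ if the part of its gradient that the oracle would return is supported on $\mathcal A_t$.*

1. *If $z$ is supported on $\mathcal A_{t-1}$, then each piece of the function queried at step $t$ is safe or has the same value at $z$ as an earlier piece.*
2. *If $z$ is supported on $\mathcal A_T$, then $f(z)\ge\epsilon$.*

*Then the minimax error is at least $\pi\epsilon$.*

**Proof.** Fix a small $\alpha>0$, and lower the $r$th piece of each list by $(r-1)\alpha$. The functions remain nonnegative and still vanish at $z^\star$. The oracle uses the first maximal piece.

Choose $\alpha'>0$ so that changing each variable by at most $\alpha'$ changes every piece by less than $\alpha/2$. Call $z$ *good at time $t$* if $|z_k|\le\alpha'$ for all $k\notin\mathcal A_{t-1}$. By property 1, only safe pieces can be maximal at a point that is good at time $t\le T$. By property 2, the objective is at least $\epsilon-C\alpha$ at a point that is good at time $T+1$. Here $C$ depends only on the total number of pieces.

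For each variable $k$, draw an independent vector $u_k\sim N(0,I_D/D)$. In the coordinate model, place it in the block of $k$. Let $U$ have columns $u_k$, set $z(x)=U^\top x/(1-\alpha)$, and replace each function $\phi$ by $(1-\alpha)^2\phi(z(x))$. As $D\to\infty$, the singular values of $U$ lie in $[1-\alpha,(1-\alpha)^{-1}]$ with probability tending to one. On that event, the new instance obeys the gradient bounds and attains its minimum $0$ at a point of norm at most $R$.

Condition on the algorithm's random seed and on a sequence $J$ for which the sets exist. Let $x^1,\dots,x^T$ be the queries and let $x^{T+1}$ be the output. Stop the run at the first $t$ for which $z(x^t)$ is not good.

Fix $k$, and condition on all columns other than $u_k$. Before the run stops, and while $k\notin\mathcal A_t$, the answer at step $t$ depends on $u_k$ only through $\langle u_k,x^t\rangle$. Hence the points $x^t$ of the stopped run with $k\notin\mathcal A_{t-1}$ are adaptively chosen linear measurements of $u_k$. Orthonormalize them in turn. Each new measurement is conditionally $N(0,1/D)$, so the projection of $u_k$ onto their span has expected squared norm at most $(T+1)/D$.

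All these points have norm at most $\sqrt bR$. Markov's inequality and a union bound over $k$ show that the run is stopped with probability $O(1/D)$, uniformly over algorithms. The worst-case error is therefore at least $(\pi-o(1))(1-\alpha)^2(\epsilon-C\alpha)$. Let $D\to\infty$ and then $\alpha\to0$. ∎

### A.3. Proof of Theorem 2

The upper bounds follow from Proposition 1, with $a$ a minimizer in (2) and $\eta=R/\mathcal W(p)$. We turn to the lower bounds.

**Windows.** For each $j$, partition $\{1,\dots,T+1\}$ into intervals, called windows, according to the label $\lfloor\sum_{r<t}p_j^r\rfloor$. Let $I_j(t)$ be the window containing $t$. Take orthonormal vectors $e_{j,I}$ and put $\gamma_t=\sum_jL_je_{j,I_j(t)}$. Let $\bar\gamma\neq0$ be the point of least norm in the convex hull of the $\gamma_t$. Then $\langle\gamma_t,\bar\gamma\rangle\ge\|\bar\gamma\|^2$ for all $t$.

For an order, the windows are the gaps, so $\|\bar\gamma\|=\mathcal W$ by (3). In general, if $s$ and $t$ have labels $l$ and $l'$, the product in (2) is at most $\min\{1,e^{1-|l-l'|}\}$. The symmetric matrix with these entries has row sums at most $1+2e/(e-1)<5$. Applying this to the window totals of any $a\ge0$ gives $a^\top K_pa\le5\|\sum_ta_t\gamma_t\|^2$. Hence $\|\bar\gamma\|\ge\mathcal W/\sqrt5$.

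Let $n_t(j,I)$ count the draws of $j$ at times in $I\cap[1,t]$. For an integer $B$, consider the event

$$n_{t-1}(j,I_j(t))<B\quad\text{for all }j\text{ and all }t\le T+1.\tag{7}$$

For an order, (7) holds with $B=1$. In general, take $B=\lceil\log_2T\rceil+6$. The means $\omega_{j,I}=\mathbb E\,n_T(j,I)$ are at most $2$ and sum to $T$. Using $4^B/B!\le e^4$, the probability that (7) fails is at most

$$\sum_{j,I}\frac{\omega_{j,I}^B}{B!}\le\frac{T\,2^{B-1}}{B!}\le Te^42^{-B-1}\le\frac12.$$

**The instance.** Block $j$ has variables $z_{j,I,k}$, where $I$ is a window of $j$ and $k\le B$. Put $\epsilon=R\|\bar\gamma\|/\sqrt B$. After the constant $0$, list the pieces

$$\epsilon+\sum_jL_j\,z_{j,I_j(s),k_j}$$

in lexicographic order of $(s,k_1,\dots,k_b)$, where $s\le T+1$ and $k_j\le B$. They are all nonpositive at the point $z^\star_{j,I,k}=-R\bar\gamma_{j,I}/(\sqrt B\|\bar\gamma\|)$, which has norm $R$. Define

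$$\mathcal A_t=\{(j,I,k):\ \max I\le t\ \text{ or }\ k\le n_t(j,I)\}.$$

Assume (7), and let $z$ be supported on $\mathcal A_{t-1}$. We check property 1 of Lemma 1 in two cases.

- Suppose $s>t$. For each $j$ with $I_j(s)\ne I_j(t)$, both $z_{j,I_j(s),k_j}$ and $z_{j,I_j(t),B}$ vanish. Replacing the former by the latter gives an earlier piece, with time index $t$ and the same value.
- Suppose $s\le t$ and the piece is not safe. Write $j=J_t$ and $I=I_j(s)$. Then $t\in I$ and $k_j>n_t(j,I)=n_{t-1}(j,I)+1$. Replacing $k_j$ by $n_t(j,I)$ exchanges two vanishing variables and gives an earlier piece.

If $z$ is supported on $\mathcal A_T$, the piece $(T+1,B,\dots,B)$ equals $\epsilon$, which is property 2. Lemma 1 gives the lower bound $R\mathcal W$ for orders and $R\mathcal W/\sqrt{20B}$ in general. ∎

### A.4. Proof of Theorem 3

Condition on $J$, and write $K=K_J$ and $\tau=\sum_{t\le T+1}a_t$. The entries of $K$ are nonnegative. So for any set $E$ of times, (4) gives

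$$\sum_{s,t\in E}a_sa_tK(s,t)\le2\sum_{t\in E}a_t.\tag{8}$$

By (3), $K$ is also positive semidefinite. If $a^*$ attains $\mathcal W(J)$, then (4), Cauchy–Schwarz and (8) yield

$$1=\sum_ta_t^*\sum_{s\le t}K(s,t)a_s\le a^{*\top}Ka\le\mathcal W(J)\sqrt{2\tau}.$$

Since $a_t\le a_1$, a completed epoch $k$ has weight $A_k\in[2^ka_1,2^{k+1}a_1]$. By Proposition 1 and (8), its average has error at most $R^2/(2\eta_kA_k)+\eta_k\le2\eta_k$.

Epoch $0$ is always complete. If $k$ is the last completed epoch, then $\tau\le3\cdot2^{k+1}a_1$. The error is therefore at most $2R\sqrt{3/\tau}\le2\sqrt6\,R\,\mathcal W(J)$. Finally, $\mathbb E\,\mathcal W(J)\le\mathcal W(p)$ by Jensen's inequality and $K_p=\mathbb EK_J$. ∎

### A.5. Proof of Proposition 4

Write the two blocks as $(x,y)$, and let $\epsilon$ be the claimed bound. Run the algorithm on

$$f_0(x,y)=L_1\max\Big\{x_1,\dots,x_{2n},\,-\tfrac1{2n}\textstyle\sum_{l\le2n}x_l\Big\}\ge0,$$

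with the oracle that uses the first maximal piece. Choose $Q\subset\{1,\dots,2n\}$ of size $n$ that contains every $l$ whose piece was used at a query to block 2. Choose a unit vector $v$ orthogonal to the second block of every query and of the output.

Form $f$ by adding $L_2\langle v,y\rangle$ to the pieces $L_1x_l$ with $l\notin Q$, and appending the constant piece $-\epsilon$. The algorithm receives the same answers on $f$, so its output has nonnegative value.

Now set $x_l=-\epsilon/L_1$ for $l\in Q$, set $x_l=3\epsilon/L_1$ for the other $l\le2n$, and set $y=-4\epsilon v/L_2$. With the remaining coordinates zero, every piece equals $-\epsilon$. This point is a minimizer, and its squared norm is $10n\epsilon^2/L_1^2+16\epsilon^2/L_2^2\le R^2$. ∎

### A.6. Proof of Proposition 5

Put $q_{0j}=0$ and $\sigma_t=\sum_jm_{tj}q_{tj}=\sum_jp_j^tq_{tj}^2/L_j^2$.

**Lemma 2.** *The system (6) has a solution at every step. For $t\ge1$, any solution satisfies $h_{tj}\ge0$, $\lambda_{tj}>0$, $\sum_j\lambda_{tj}=\tau_t$ and $\sum_{s\le t}\sigma_s\le\tau_t$.*

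**Proof of Lemma.** For a trial value $a$ of $a_t$, the equations for block $j$ reduce to

$$\frac{\sqrt{q(\lambda_{t-1,j}+aq)}}{L_j}+\frac{p_j^tq}{L_j^2}=h_{t-1,j}+a.$$

If $a>0$ or $\lambda_{t-1,j}>0$, this has a unique root $q_j(a)\ge0$. The root is continuous in $a$ and tends to infinity with $a$. At $t=1$ we have $0<q_j(a)\le L_j\sqrt a$, so $\lambda_{1j}>0$. At $t\ge2$ we have $q_j(0)\le q_{t-1,j}$. In both cases, the intermediate value theorem gives an $a$ with $\sum_jq_j(a)=1$.

The remaining claims are immediate from (6), except the last. Omitting $j$, convexity of the cube and $\lambda_t\ge\lambda_{t-1}$ give

$$q_t(h_t-h_{t-1})\ge\frac{L^2(h_t^3-h_{t-1}^3)}{3\lambda_t}\ge\frac{q_th_t-q_{t-1}h_{t-1}}3.$$

Hence $\sum_{s\le t}q_{sj}(a_s-m_{sj})\ge0$. Sum over $j$. □

We prove the adaptive statement, which contains the other. Let $u$ be a minimizer, and put $\tau=\tau_T$ and $y_j^*=f_j'(\bar x)$.

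**Linearization.** Let $\kappa_j=f_j(\bar x)-f_j(u)-\langle y_j^*,\bar x-u\rangle$, which is nonpositive. By convexity,

$$\langle f_j'(x^t),x^t-u\rangle\ge f_j(x^t)-f_j(u)\ge\kappa_j+\langle y_j^*,x^t-u\rangle.$$

Multiply by $m_{tj}$ and sum over $t$. Since $\sum_tm_{tj}=\tau-h_{Tj}\le\tau$, we obtain

$$\tau\kappa_j\le\sum_tm_{tj}\langle f'_j(x^t)-y_j^*,x^t-u\rangle.$$

Adding $\sum_ta_t\langle y_j^*,x^t-u\rangle$ to both sides gives

$$\tau\big(f_j(\bar x)-f_j(u)\big)\le\sum_t\big\langle m_{tj}f_j'(x^t)+(a_t-m_{tj})y_j^*,\ x^t-u\big\rangle.$$

The point $x^t$ is determined before $J_t$ is drawn, and the conditional mean of $g^t$ is $\sum_jm_{tj}f_j'(x^t)$. For the analysis, set $x^{T+1}=u$, $d^t=x^t-x^{t+1}$ and $G^t=\sum_{s\le t}g^s$. Summation by parts yields

$$\mathbb E\big[\tau(f(\bar x)-f(u))\big]\le\mathbb E\sum_{t=1}^T\Big\langle G^t+\sum_jh_{tj}y_j^*,\ d^t\Big\rangle.\tag{9}$$

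**The iterates.** Put $\beta_t=\sqrt{\tau_t}/R$. The point $x^t$ minimizes $\langle G^{t-1}+\sum_jh_{tj}y_j^t,x\rangle+2\beta_t\|x\|^2$ over $\mathcal X$. Compare it with $x^{t+1}$, using strong convexity and then the monotonicity of $\beta_t$:

$$\begin{aligned}\sum_t\Big\langle G^{t-1}+\sum_jh_{tj}y_j^t,d^t\Big\rangle&\le\sum_t2\beta_t\big(\|x^{t+1}\|^2-\|x^t\|^2-\|d^t\|^2\big)\\&\le2R\sqrt\tau-2\sum_t\beta_t\|d^t\|^2.\end{aligned}\tag{10}$$

**The corrections.** Fix $j$ and omit it. Let $r^t=h_td^t$ and $Z^t=\sum_{s\le t}r^s$, so that $y^t=Z^{t-2}/\mu_t$. Terms with time index below $1$ are read as zero. Since $\mu_t$ is nondecreasing,

$$\frac{\|Z^t\|^2}{2\mu_t}-\frac{\|Z^{t-1}\|^2}{2\mu_{t-1}}\le\langle y^t,r^t\rangle+\frac{\langle r^{t-1},r^t\rangle}{\mu_t}+\frac{\|r^t\|^2}{2\mu_t}\le\langle y^t,r^t\rangle+\frac{\|r^{t-1}\|^2}{2\mu_{t-1}}+\frac{\|r^t\|^2}{\mu_t}.$$

Also $\langle y^*,Z^T\rangle\le\mu_TL^2/2+\|Z^T\|^2/(2\mu_T)$. Together these give

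$$\sum_t\langle y^*-y^t,r^t\rangle\le\frac{\mu_TL^2}2+\frac32\sum_t\frac{h_t^2}{\mu_t}\|d^t\|^2.$$

Now sum over $j$. We have $\sum_j\mu_{Tj}L_j^2=R\sum_ta_t/\sqrt{\tau_t}\le2R\sqrt\tau$. Moreover $\mu_{tj}\ge\lambda_{tj}/(L_j^2\beta_t)$, so (6) gives $\sum_jh_{tj}^2/\mu_{tj}\le\beta_t$. Hence

$$\sum_{t,j}h_{tj}\langle y_j^*-y_j^t,d^t\rangle\le R\sqrt\tau+\frac32\sum_t\beta_t\|d^t\|^2.\tag{11}$$

**Conclusion.** By (10) and (11), the sum in (9) is at most

$$3R\sqrt\tau+\sum_t\Big(\langle g^t,d^t\rangle-\frac{\beta_t}2\|d^t\|^2\Big)\le3R\sqrt\tau+\frac R2\sum_t\frac{\|g^t\|^2}{\sqrt{\tau_t}}.$$

The clock $\tau_t$ is determined before $J_t$, and the conditional mean of $\|g^t\|^2$ is at most $\sigma_t$. By Lemma 2,

$$\sum_t\frac{\sigma_t}{\sqrt{\tau_t}}\le\sum_t\frac{\sigma_t}{\sqrt{\sum_{s\le t}\sigma_s}}\le2\sqrt\tau.$$

Taking expectations completes the proof. ∎

### A.7. Proof of Proposition 6

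Divide the $a_t$, $m_{tj}$ and $\lambda_{Tj}$ produced by (6) by $\tau=\tau_T$. The result is feasible in (5). By Lemma 2 and $\lambda_{tj}\le\lambda_{Tj}$, each of its two terms is at most $1/\tau$. This proves the first inequality.

For the second, take any feasible $(a^*,m^*,\lambda^*)$, with lags $h^*$ and objective value $V^2>0$. Put $c_j=L_j^2/(2\lambda_j^*V^2)$, so that $\sum_jc_j(h^*_{tj})^2\le1/2$ for $0\le t\le T$. Define

$$\tilde q_{tj}=\int_0^1\Big(q_{tj}-c_j\big((1-\theta)h^*_{t-1,j}+\theta h^*_{tj}\big)^2\Big)_+d\theta.$$

Then $0\le\tilde q_{tj}\le q_{tj}$. Convexity of the square gives $\sum_j\tilde q_{tj}\ge1/2$. Therefore

$$\frac12\le\sum_{t,j}\tilde q_{tj}a_t^*=\sum_{t,j}\tilde q_{tj}m^*_{tj}+\sum_{t,j}\tilde q_{tj}(h^*_{tj}-h^*_{t-1,j}).\tag{12}$$

By Cauchy–Schwarz and Lemma 2, the first sum on the right is at most $V(\sum_t\sigma_t)^{1/2}\le V\sqrt\tau$.

For the second sum, fix $j$ and omit it. Let $\Phi(q,y)=\int_y^\infty(q-cs^2)_+ds$. Then $\Phi\ge0$ and $\Phi(0,\cdot)=0$. The integrand is nondecreasing in $q$, and its integral over $\mathbb R$ is $4q^{3/2}/(3\sqrt c)$. Thus

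$$\begin{aligned}\sum_t\tilde q_t(h_t^*-h^*_{t-1})&=\sum_t\big[\Phi(q_t,h^*_{t-1})-\Phi(q_t,h_t^*)\big]\\&\le\sum_t\big[\Phi(q_t,h^*_{t-1})-\Phi(q_{t-1},h^*_{t-1})\big]\le\frac4{3\sqrt c}\sum_t\big(q_t^{3/2}-q_{t-1}^{3/2}\big)_+.\end{aligned}$$

The recursion (6) controls these upward increments. Since $h_t-h_{t-1}\le a_t$,

$$q_t^{3/2}-q_{t-1}^{3/2}\le\frac{L^3(h_t^3-h_{t-1}^3)}{\lambda_t^{3/2}}\le\frac{3L^3h_t^2a_t}{\lambda_t^{3/2}}=\frac{3L(\lambda_t-\lambda_{t-1})}{\sqrt{\lambda_t}}\le6L\big(\sqrt{\lambda_t}-\sqrt{\lambda_{t-1}}\big).$$

So block $j$ contributes at most $8\sqrt2\,V\sqrt{\lambda_j^*\lambda_{Tj}}$. By Cauchy–Schwarz, the total is at most $8\sqrt2\,V\sqrt\tau$. Inequality (12) now gives $1\le2(1+8\sqrt2)V\sqrt\tau\le25V\sqrt\tau$. Take the infimum over feasible points. ∎

### A.8. Proof of Theorem 7

The upper bound follows from Propositions 5 and 6. For the lower bound, write $\mathcal V=\mathcal V(p)$. We first extract a dual solution of (5).

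**Lemma 3.** *There are $\nu\in\Delta_T$, numbers $v_{tj}\le1$, and vectors $w_j\in\mathbb R^T$ with $\|w_j\|\le2$, such that*

$$v_{tj}=v_{1j}-\sum_{s<t}w_{js}\sqrt{\nu_s},\qquad\sum_jL_jv_{1j}=\mathcal V,\qquad\sum_jL_jw_j=0,\qquad\sum_{t,j}p_j^t(v_{tj})_+^2\le1.$$

**Proof of Lemma.** We use the minimax theorem (Sion, 1958) in the following form. For a continuous convex-concave function on a product of convex sets, the second of which is compact, $\inf\max=\max\inf$.

Write the maximum in (5) as a maximum over $\nu\in\Delta_T$, and exchange it with the infimum. Minimize over $\lambda$ and use $\sqrt{A^2+B^2}\le A+B$. This gives a $\nu$ such that, for all feasible $(a,m)$,

$$\Big(\sum_{t,j}\frac{L_j^2m_{tj}^2}{p_j^t}\Big)^{1/2}+\sum_jL_j\Big(\sum_t\nu_th_{tj}^2\Big)^{1/2}\ge\mathcal V.$$

The left side is the maximum of $\sum_{t,j}L_j(\psi_{tj}m_{tj}+\sqrt{\nu_t}\,w'_{jt}h_{tj})$ subject to $\|w'_j\|\le1$ and $\sum_{t,j}p_j^t\psi_{tj}^2\le1$, where $\psi_{tj}=0$ if $p_j^t=0$. By a second exchange, one pair $(\psi,w')$ works for all $(a,m)$. With $v'_{tj}=\sum_{s\ge t}\sqrt{\nu_s}w'_{js}\le1$, this says

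$$\sum_ta_t\sum_jL_jv'_{tj}+\sum_{t,j}L_jm_{tj}(\psi_{tj}-v'_{tj})\ge\mathcal V.$$

Taking $m=0$ shows that $\sum_jL_jv'_{tj}\ge\mathcal V$ for every $t$. Letting $m_{tj}\to\infty$ shows that $v'_{tj}\le\psi_{tj}$ whenever $p_j^t>0$. The lemma holds with

$$v_{tj}=v'_{tj}-\frac{\sum_iL_iv'_{ti}-\mathcal V}{\|L\|_1}\le v'_{tj},\qquad w_j=w_j'-\frac{\sum_iL_iw_i'}{\|L\|_1}.\qquad\square$$

**Windows.** We assign a window $Q_j(t)$ to each pair $(j,t)$. Different blocks may share a window. Each window $Q$ has a lifetime $I_Q$, which is a nonempty interval of times, a depth $\gamma_Q\ge0$, and an integer size $B_Q\ge1$. Let $n_t(Q)$ count the times $s\le t$ with $Q_{J_s}(s)=Q$. We need three properties.

- **(a)** We have $t\in I_{Q_j(t)}$, and $Q_j(s)=Q_j(t)$ for every $s\in I_{Q_j(t)}$.
- **(b)** We have $v_{tj}\le\gamma_{Q_j(t)}$ whenever $p_j^t>0$.
- **(c)** With probability at least $\pi$, we have $n_T(Q)\le B_Q$ for all $Q$.

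Put $\rho^2=2+\sum_QB_Q\gamma_Q^2$. For an order, give each time $t$ its own window, with lifetime $\{t\}$, size $1$ and depth $(v_{tJ_t})_+$. Then $\pi=1$ and $\rho^2\le3$.

For a general schedule, let $\chi_t=\sum_{s<t}\nu_s\in[0,1]$. Lemma 3 and Cauchy–Schwarz give

$$|v_{tj}-v_{sj}|\le2\sqrt{|\chi_t-\chi_s|}.\tag{13}$$

Let $H=\lceil\log_2T\rceil$. Consider the nested partitions of $[0,1]$ into dyadic intervals $Q$ of lengths $1,\frac12,\dots,2^{-H}$. Set $I_Q=\{t\le T:\chi_t\in Q\}$, and discard $Q$ if this set is empty. Call $Q$ *admissible for $j$* if $|Q|=2^{-H}$, or if $v_{tj}\ge\sqrt{|Q|}$ for all $t\in I_Q$. Let $Q_j(t)$ be the longest interval that contains $\chi_t$ and is admissible for $j$. Property (a) follows from nesting.

Set $\gamma_Q=5\sqrt{|Q|}$. If $Q=Q_j(t)$ has length $1$, property (b) follows from $v_{tj}\le1$. Otherwise the parent of $Q$ is not admissible, so its lifetime contains an $s$ with $v_{sj}<\sqrt{2|Q|}$. Then (13) gives $v_{tj}\le3\sqrt{2|Q|}\le\gamma_Q$.

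Let $\omega_Q=\mathbb E\,n_T(Q)$ and $B_Q=\lceil2\omega_Q+\log(8T)\rceil$. The count $n_T(Q)$ is a sum of independent indicators, so

$$\mathbb P\big(n_T(Q)\ge B_Q\big)\le e^{(e-1)\omega_Q-B_Q}\le\frac1{8T}.$$

There are at most $4T$ windows, so (c) holds with $\pi=1/2$.

Admissibility gives $|Q_j(t)|\le(v_{tj})_+^2+1/T$. Hence $\sum_Q\omega_Q|Q|\le2$ by Lemma 3. Also $\sum_Q|Q|\le H+1$. Therefore

$$\rho^2\le2+25\big(4+(H+1)(1+\log(8T))\big)=O(\log^2(2T)).$$

**The instance.** The variables are $\theta_1,\dots,\theta_{T-1}$, the $\xi_{Q,k}$ for $k\le B_Q$, and one further variable $\zeta$. Put $\ell_{sj}=v_{1j}-\sum_{r<s}w_{jr}\theta_r$. Let $\phi_j$ be the maximum of the following pieces, listed in this order:

- the constant $0$;
- the pieces $\ell_{sj}+\xi_{Q_j(s),k}$ with $p_j^s>0$ and $k\le B_{Q_j(s)}$, in lexicographic order of $(s,k)$;
- the final piece $\ell_{Tj}+\zeta$.

Every piece has gradient norm at most $\sqrt5$. By (b), every piece is nonpositive at the point $\theta_r=\sqrt{\nu_r}$, $\xi_{Q,k}=-\gamma_Q$, $\zeta=-1$. This point has norm at most $\rho$. So the functions

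$$f_j(z)=\frac{L_jR}{\sqrt5\,\rho}\,\phi_j(\rho z/R)$$

meet the gradient and minimizer conditions of Lemma 1.

Let $\mathcal A_t$ consist of the $\theta_r$ with $r<t$, and the $\xi_{Q,k}$ with $\max I_Q\le t$ or $k\le n_t(Q)$. Assume the event in (c), and let $z$ be supported on $\mathcal A_{t-1}$. Write $j=J_t$, $Q=Q_j(t)$ and $k_0=n_t(Q)=n_{t-1}(Q)+1\le B_Q$. Then $\xi_{Q,k}=0$ for $k\ge k_0$, and $\ell_{sj}=\ell_{tj}$ for $s\ge t$. We check property 1 of Lemma 1.

- The final piece has the same value as piece $(t,k_0)$.
- Suppose $s>t$. If $Q_j(s)=Q$, then piece $(s,k)$ has the same value as piece $(t,k)$. Otherwise, by (a), the lifetime of $Q_j(s)$ begins after $t$. Its variables then vanish, and piece $(s,k)$ has the same value as piece $(t,k_0)$.
- Suppose $s\le t$. All variables of $\ell_{sj}$ lie in $\mathcal A_t$. If piece $(s,k)$ is not safe, the lifetime of $Q_j(s)$ extends beyond $t$. Then $Q_j(s)=Q$ by (a), and $k>k_0$. So the piece has the same value as piece $(s,k_0)$.

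For property 2, note that $\zeta\notin\mathcal A_T$. When $\zeta=0$, Lemma 3 gives $\sum_jL_j\phi_j\ge\sum_jL_j\ell_{Tj}=\mathcal V$ for every $\theta$. Lemma 1 now yields

$$\mathcal E_{\rm sg}(p)\ge\frac{\pi R\,\mathcal V}{\sqrt5\,\rho}.$$

This is at least $R\mathcal V/\sqrt{15}$ for orders, and at least $cR\mathcal V/\log(2T)$ in general. ∎

### A.9. Proofs of Propositions 8 and 9

**Proposition 8.** Block $j$ has $1+T\bar p_j$ gaps in expectation. The bound on $\mathcal W$ follows from (3), Cauchy–Schwarz and Jensen's inequality. For a stationary schedule, uniform weights and a geometric series give

$$\mathcal W^2\le\sum_jL_j^2\min\Big\{1,\frac2{T\bar p_j}\Big\}\le3\sum_j\frac{L_j^2}{1+T\bar p_j}.$$

For $\mathcal V$, put $M_j=\sum_tm_{tj}$. Apply Cauchy–Schwarz to the first term of (5), and to the second term at $t=T$. For a stationary schedule, take $a_t=1/T$ and $m_{tj}=M_j/T$. The infimum over $\lambda$ then gives equality. ∎

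**Proposition 9.** The entry for (1) is a direct calculation. Let $k=T/N$ be the phase length.

In any $r$ consecutive steps, each block has total probability at least $\max\{\delta r,\,k\lfloor r/(2k)\rfloor\}$. So the row sums of $K_p$ are $O(\min\{1/\delta,k\})$, and uniform weights give $\mathcal W^2=O(1/(N+\delta T))$.

Conversely, split $J$ into maximal runs of equal indices, attaching time $T+1$ to the last run. Each run lies within a gap of the other block. By (3), $a^\top K_Ja$ is at least the reciprocal of the number of runs, for every $a\in\Delta_{T+1}$. That number has mean at most $N+2\delta T$, so Jensen's inequality gives $\mathcal W^2\ge1/(N+2\delta T)$.

In (5), take $a_t=1/T$ and $\lambda=(\frac12,\frac12)$. For $\delta>0$, the choice $m_{tj}=1/T$ gives $\mathcal V^2\le2/(\delta T)$. Taking instead $m_{tj}=2/T$ on the favored block and $0$ on the other gives $\mathcal V^2\le8/T+4/N^2$. Together these prove the upper bound.

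For the lower bound, Proposition 8 gives $\mathcal V^2\ge2/(T+2)$. Next, a feasible point of value $V^2$ has $|h_{tj}|\le V$ for all $t$ and $j$. In each phase, the sum of the $a_t$ equals the sum of the $m_{tj}$ of the unfavored block plus the change in that block's lag. Summing over phases and applying Cauchy–Schwarz gives $1\le V\sqrt{\delta T}+2NV$. ∎
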